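# Gossiping with Few Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossiping algorithms of De Florio and Blondia, each of $N+1$ processors sends its value to all others in a prescribed order. The running time is studied here as a function of the number $k$ of orders in use, on a crossbar with unit-time messages and with ties won by the lowest label. For $k=1$ an exact formula is found. Up to $O(N)$, the best order takes $N^2/2$ steps, a random order takes $2N^2/3$ on average, and the identity is the worst. For $1\le k\le N+1$ the optimum lies between $N^2/(2k)$ and $5N^2/(8k)+O(N)$. The constant $5/8$ is sharp for rotations of one order when $k\to\infty$ and $k=o(N)$. If the $k$ orders are drawn at random, with $k\to\infty$ and $\ln k=o(N^{1/4})$, their best assignment takes $(2+o(1))N^2/\ln k$ steps with high probability.

## 1 Introduction

Distributed voting and consensus rely on gossiping, in which each processor must make its value known to all the others [3]. De Florio and Blondia [1] described a family of gossiping algorithms whose members differ only in the order in which each processor addresses its peers. They examined three cases:

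- The identity order takes $\frac34N^2+O(N)$ steps.
- For a pseudo-random order, simulations with $N\le160$ gave the fit $0.71N^2-3.88N+88.91$.
- The pipelined permutation takes $3N$ steps.

In [2] they mixed the first and third cases to tune the amount of parallelism.

The two slow cases have something in common. In the runs printed in [1], all processors follow the *same* order, each skipping itself. The pseudo-random run of [1, Table 3], for instance, follows $5,1,0,3,2,4$. The fast case uses $N+1$ different rotations of one order. This suggests a question that does not seem to have been considered: **how much parallelism can be obtained from $k$ orders, and must they be designed for the purpose?**

Parallelism is measured, as in [1], by the average number $\mu$ of busy processors per step. A run of $\lambda$ steps has $\mu=2N(N+1)/\lambda$. Table 1 gives our answers in the model of Sect. 2. With $k$ designed orders $\mu$ grows linearly in $k$. With $k$ random orders it grows as $\ln k$, even if the orders are assigned to the processors in the best possible way.

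| Orders in use | Assumptions as $N\to\infty$ | $\lambda$ | $\mu$ |
|---|---|---|---|
| one, worst | | $\frac34N^2$ | $8/3$ |
| one, random | in probability | $\frac23N^2$ | $3$ |
| one, best | | $\frac12N^2$ | $4$ |
| $k$ rotations, best | $k\to\infty$, $k=o(N)$ | $\frac58N^2/k$ | $16k/5$ |
| $k$ random, best assignment | $k\to\infty$, $\ln k=o(N^{1/4})$, in probability | $2N^2/\ln k$ | $\ln k$ |

*Table 1. Each value is exact up to a factor $1+o(1)$. In addition, $\mu\le4k$ for any $k$ orders.*

The first three rows come from an exact formula that covers all $(N+1)!$ shared orders. It contains the formula of [1] for the identity, and it shows that the constant estimated there as $0.71$ is $2/3$.

Section 2 fixes the model. Sections 3, 4 and 5 treat one order, rotations of one order, and random orders. Section 6 lists what remains open.

## 2 A Formal Model

The model is that of [1]. The processors are labelled $0,\dots,N$, with $N\ge2$, and $n=N+1$.

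**Definition 1 (order).** An *order* is a bijection $p:\{0,\dots,N\}\to\{1,\dots,n\}$. We view it as a list with $j$ at position $p(j)$. A *rotation* of $p$ is a cyclic shift of this list.

Processor $i$ follows an order $p_i$, omitting itself. The *rank* of $j\ne i$ among its addressees is thus
$$r_i(j)=p_i(j)-[\,p_i(i)<p_i(j)\,],$$
where the bracket is 1 if the condition holds and 0 otherwise.

**Definition 2 (run).** Processor $i$ first receives $i$ messages, then sends its $N$ messages by increasing rank, and then receives the remaining $N-i$ messages.

At each step $t=1,2,\dots$, every processor in its sending phase addresses its next addressee. Every addressed processor that is in a receiving phase accepts the message of the lowest-labelled processor addressing it. The other senders *wait*.

The rule for ties is not spelled out in the definitions of [1], but the run-tables of its three cases follow it.

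**Definition 3 (times).** $T(i,j)$ is the step at which $i$ *serves* $j$, that is, delivers its message to $j$. $B_i$ is the step at which $i$ receives its $i$-th message, with $B_0=0$. $E_i$ is the step of the last message sent by $i$. The *length* $\lambda$ is the number of steps in the run.

**Lemma 4.** *Every run terminates. We have $B_j=\max_{i<j}T(i,j)$ for $j\ge1$, and $T(j,i)>E_i$ for $i<j$. Consequently, for $i<j$,*
$$B_j-B_i\ge r_i(j)\ge p_i(j)-1,\qquad E_j-E_i\ge n-r_j(i)\ge n-p_j(i).\tag{1}$$
*In particular $B_i$ and $E_i$ increase with $i$, $\lambda=E_N$, and*
$$B_N\le\lambda-N,\qquad E_N-E_0\le\lambda-N.\tag{2}$$

**PROOF.** Until one of $j,\dots,N$ starts sending, nobody can have received more than $j$ messages. So $j$ is the first of these to start, and it starts exactly when it has heard from all of $0,\dots,j-1$.

At any step, consider the lowest processor $i$ that has not finished sending. It has started. Its addressee is in a receiving phase, because a lower one has finished sending and a higher one has not yet heard from $i$. Thus a message is delivered at every step, and the run terminates.

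For $i<j$ we have $T(j,i)>B_j>B_i$, so $i$ receives this message in its last phase. Now (1) follows from $T(i,j)\ge B_i+r_i(j)$ and $E_j\ge T(j,i)+N-r_j(i)$. Finally, (2) holds because a sending phase lasts at least $N$ steps. ∎

By the lemma, a processor $i$ that addresses $j$ at step $t$ waits only for one of two reasons:

- **(W1)** $j<i$ and $t\le E_j$;
- **(W2)** $T(h,j)=t$ for some $h<i$.

Lemma 4 does not use the rule for ties. The lower bounds of Sects. 4 and 5 use the dynamics only through this lemma, so they hold for any rule.

## 3 First Case: One Shared Order

Let all processors follow the same order $p$. Table 2 shows an example.

| id \ step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 0 | S1 | S3 | S4 | S2 | – | R1 | – | – | – | R2 | – | R3 | – | – | R4 |
| 1 | R0 | ↷ | S3 | S4 | S2 | S0 | R2 | – | R3 | – | R4 | – | – | – | – |
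| 2 | – | – | – | R0 | R1 | ↷ | S1 | S3 | S4 | S0 | R3 | – | – | R4 | – |
| 3 | – | R0 | R1 | – | – | – | – | R2 | S1 | S4 | S2 | S0 | R4 | – | – |
| 4 | – | – | R0 | R1 | – | – | – | – | R2 | R3 | S1 | ↷ | S3 | S2 | S0 |

*Table 2. The order $1,3,4,2,0$ gives $\lambda=15$, against 18 for the identity. S and R mark sending and receiving, and ↷ marks a waiting sender.*

For $0\le i<N$ put
$$a_i=r_i(i+1),\qquad b_i=n-r_{i+1}(i).$$
Thus $a_i$ locates $i+1$ from the front of the list of $i$, and $b_i$ locates $i$ from the back of the list of $i+1$. A sender can be held up by many processors, yet the length depends only on these numbers.

**Proposition 5.** *For every shared order,*
$$\lambda=N+\sum_{i=0}^{N-1}\max(a_i,b_i,2).\tag{3}$$

**PROOF.** Processor 0 never waits, so $E_0=N$. We show that $g_i=E_{i+1}-E_i$ equals $\max(a_i,b_i,2)$.

*Step 1: there is no overtaking.* We claim that $T(h,j)<T(i,j)$ whenever $h<i$ and $j\notin\{h,i\}$.

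If $p(j)<p(i)$, then $T(h,j)<T(h,i)\le B_i<T(i,j)$. If $p(j)>p(h)$, then $T(i,j)>T(i,h)>E_h\ge T(h,j)$.

For $p(i)<p(j)<p(h)$ we use induction on $p(j)$. Let $j'$ immediately precede $j$ in the order. Either $j'=i$ and $T(h,j')\le B_i$, or $T(h,j')<T(i,j')$ by induction. In both cases $h$ begins to address $j$ no later than $i$ does, and $h$ wins ties. This proves the claim.

In particular $B_{i+1}=T(i,i+1)$. Let $w_i$ be the number of waits of $i$, and let $\ell_i$ be the number of those that occur after it has served $i+1$. Then $E_i=B_{i+1}+N-a_i+\ell_i$ and $E_{i+1}=B_{i+1}+N+w_{i+1}$. Hence
$$g_i=a_i-\ell_i+w_{i+1}.\tag{4}$$

*Step 2: $g_i=\max(a_i-\ell_i,b_i,2)$.* We have $g_i\ge a_i-\ell_i$ by (4) and $g_i\ge b_i$ by (1). If the last addressee of $i$ is $i+1$, then $g_i\ge N\ge2$. Otherwise $i+1$ serves both that addressee and $i$ after step $E_i$, so again $g_i\ge2$.

We turn to the upper bound. If $w_{i+1}=0$, then $g_i=a_i-\ell_i$. Otherwise let $j$ be the addressee at the last wait of $i+1$.

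- Suppose $j=i$. Neither (W1) nor (W2) applies after step $E_i$, so $T(i+1,i)=E_i+1$. The remaining $b_i-1$ messages follow without waits, so $g_i=b_i$.
- Suppose $j\ne i$. After step $T(i,j)$, Lemma 4 excludes (W1) at $j$ and Step 1 excludes (W2) at $j$. So $T(i+1,j)=T(i,j)+1$. Processor $i+1$ has at most one more addressee after $j$ than processor $i$ has, so $g_i\le2$.

*Step 3: $\ell_i$ can be dropped.* Put
$$d_i=a_i-b_i=p(i)+p(i+1)-n-1.$$
If $d_i\le0$, the term $\ell_i$ does not affect the maximum. It remains to show that $d_i>0$ implies $\ell_i=0$, which we do by induction. It is clear for $i=0$.

Let $i\ge1$ and suppose that $d_i>0$ and $\ell_i>0$. Once $i$ has served $i-1$, all lower processors have finished, and $i$ never waits again. So $\ell_i>0$ forces $p(i+1)<p(i-1)$, which gives $d_{i-1}>d_i>0$.

By induction $\ell_{i-1}=0$. Since $a_{i-1}>b_{i-1}\ge1$, Step 2 gives $g_{i-1}=a_{i-1}$. Then (4) gives $w_i=0$, contradicting $\ell_i>0$. ∎

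For the identity, (3) reads $\lambda=N+\sum_i\max(i+1,N-i)$, which is the value $\frac34N^2+\frac54N+\frac12\lfloor N/2\rfloor$ found in [1]. For the order $5,1,0,3,2,4$ it gives $5+4+4+4+5+2=24$, as in [1, Table 3]. Sums of this shape also express the makespan of a two-machine no-wait flow shop [4,5].

To evaluate (3), write $\max(a_i,b_i)=\frac12(a_i+b_i+|d_i|)$. Let asc and des count the indices with $p(i)<p(i+1)$ and $p(i)>p(i+1)$, respectively. The term 2 matters only if $a_i=b_i=1$, that is, if $p(i)=n$ and $p(i+1)=1$. Let $\chi$ be 1 if such an $i$ exists and 0 otherwise. Then
$$\lambda=N+\frac{Nn}2+\frac{p(N)-p(0)+\mathrm{des}-\mathrm{asc}}2+\frac12\sum_{i=0}^{N-1}|d_i|+\chi.\tag{5}$$

**Proposition 6.** *Over all shared orders, the least length is $\frac12N^2+O(N)$ and the greatest is $\frac34N^2+O(N)$. Up to $O(N)$, they are attained by $1,3,5,\dots,4,2,0$ and by the identity, respectively.*

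**PROOF.** By (5), $\lambda=\frac12N^2+\frac12\sum|d_i|+O(N)$. Moreover
$$0\le\sum_i|d_i|\le2\sum_j\Bigl|p(j)-\frac{n+1}2\Bigr|\le\frac{n^2}2.$$
The first order has $p(2q)=n-q$ and $p(2q+1)=q+1$, so every $d_i$ is $0$ or $-1$. The identity was evaluated above. ∎

**Proposition 7.** *For a uniformly random shared order,*
$$\mathbb E\lambda=\frac23N^2+\frac{11}6N-\frac{\lfloor n^2/2\rfloor}{2n}+\frac1n.$$
*As $N\to\infty$, $\lambda/N^2\to2/3$ and $\mu\to3$ in probability.*

**PROOF.** The third term of (5) has mean zero by symmetry, and $\mathbb E\chi=1/n$. The sum of $|u+v-n-1|$ over $1\le u,v\le n$ is $(n^3-n)/3$, and the terms with $u=v$ contribute $\lfloor n^2/2\rfloor$. Hence
$$\mathbb E|d_i|=\frac{(n^3-n)/3-\lfloor n^2/2\rfloor}{n(n-1)},$$
and (5) gives the stated mean.

Now generate $p$ as the ranks of independent uniform variables $\xi_0,\dots,\xi_N$ in $[0,1]$. By the Glivenko–Cantelli theorem, $\max_j|p(j)/n-\xi_j|\to0$ in probability. By the law of large numbers, applied to even and odd $i$ separately, $N^{-1}\sum_i|\xi_i+\xi_{i+1}-1|\to\frac13$. So $\lambda/N^2\to\frac12+\frac16$. ∎

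## 4 Second Case: Rotations of One Order

In this section $1\le k\le n$, and the implied constants are absolute. We begin with a bound for arbitrary orders.

**Proposition 8.** *A run that uses at most $k$ orders has $\lambda\ge N^2/(2k)+N/2$, and hence $\mu\le4k$.*

**PROOF.** By (1) and (2), $\lambda\ge N+\sum_{i<N}(p_i(i+1)-1)$. If $m$ of these indices share an order, their terms are distinct nonnegative integers, with sum at least $m(m-1)/2$. By convexity the whole sum is at least $N^2/(2k)-N/2$. Thus $\mu\le4k(N+1)/(N+k)\le4k$. ∎

In each of the three cases of [1], the orders are rotations of one order. We now find the asymptotically best run of this kind with $k$ rotations. The construction groups the labels by their residues modulo $2k$. The two processors of each pair $2m,2m+1$ share a rotation, which starts at the class of $2m+1$.

Precisely, put
$$Q=\Bigl\lceil\frac n{2k}\Bigr\rceil,\qquad M=2kQ,\qquad q(j)=\Bigl\lfloor\frac j{2k}\Bigr\rfloor,\qquad 
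\rho(j)=\begin{cases}q(j)+1&j\text{ odd},\\Q-q(j)&j\text{ even}.\end{cases}$$
Processor $i$ lists the labels by increasing value of
$$P_i(j)=\bigl((j-2\lfloor i/2\rfloor-1)\bmod 2k\bigr)\,Q+\rho(j).\tag{6}$$
Each $P_i$ is an injection into $\{1,\dots,M\}$, and $P_i\equiv P_0-2\lfloor i/2\rfloor Q\pmod M$. So these lists are at most $k$ rotations of one order.

**Proposition 9.** *The orders (6) give $\lambda\le\dfrac{5N^2}{8k}+O(N)$.*

**PROOF.** Set $s_0=0$. Let $s_{i+1}-s_i$ be $q(i)+1$ for even $i$, and $2Q+1$ for odd $i$. The deadlines $\tau(i,j)=s_i+P_i(j)$ have three properties.

(a) *$\tau(i,j)$ increases strictly with $i$.* For even $i$ we have $P_{i+1}=P_i$. For odd $i$ we have $P_{i+1}(j)\ge P_i(j)-2Q$.

(b) *$\tau(j-1,j)\le s_j$.* For odd $j$ we have $P_{j-1}(j)=q(j)+1=q(j-1)+1$. For even $j$ we have $P_{j-1}(j)=Q+\rho(j)\le2Q$.

(c) *$\tau(j+1,j)>s_j+M$.* For even $j$ we have $P_{j+1}(j)=M-q(j)$. For odd $j$ we have $P_{j+1}(j)>M-2Q$.

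We prove $T(i,j)\le\tau(i,j)$ by induction on $i$ and, for fixed $i$, along its list. By (a), (b) and the induction hypothesis, $B_i\le s_i$. So at step $\tau(i,j)$ processor $i$ has either served $j$ already or is addressing it.

In the latter case it does not wait. Reason (W1) is excluded because, for $j<i$,
$$E_j\le s_j+M<\tau(j+1,j)\le\tau(i,j).$$
Reason (W2) is excluded because $T(h,j)\le\tau(h,j)<\tau(i,j)$ for $h<i$, $h\ne j$.

At most $k$ even indices share a value of $q$. Therefore
$$\lambda\le s_N+M\le\frac n2(2Q+1)+\frac{kQ(Q+1)}2+M=\frac{n^2}{2k}+\frac{n^2}{8k}+O(n).\qquad∎$$

No choice of base order, rotations and assignment improves the leading constant when $k$ is large.

**Proposition 10.** *A run that uses at most $k$ rotations of one order has*
$$\lambda\ge\frac{5N^2}{8k}-\frac{2N^2}{k^2}-\frac N{4k}.$$

**PROOF.** We may assume $\lambda\le N^2/k$. Let $\langle z\rangle\in[0,n)$ denote the residue of a real number $z$ modulo $n$. Let $\theta_j$ be the position of $j$ in the base order. Each rotation has an *origin* $o_i\in\mathbb Z+\frac12$ such that $p_i(j)=\langle\theta_j-o_i\rangle+\frac12$. At most $k$ origins are in use.

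Call an increasing sequence of labels a *chain*. By (1) and (2), summing over the consecutive pairs $i<j$ of any chain gives
$$\sum\langle\theta_j-o_i\rangle\le\lambda,\qquad\sum\langle o_j-\theta_i\rangle\le\lambda.\tag{7}$$

For $0\le m<N$ put $\alpha_m=\langle\theta_{m+1}-o_m\rangle$ and $\beta_m=\langle o_{m+1}-\theta_m\rangle$. The $\alpha_m$ that involve the same origin are distinct positive half-integers, so any $t$ of them sum to at least $t^2/2$. The same holds for the $\beta_m$. By convexity and (7),
$$\frac{N^2}{2k}\le\sum_m\alpha_m\le\lambda,\qquad\frac{N^2}{2k}\le\sum_m\beta_m\le\lambda.\tag{8}$$

We improve on (8) by omitting suitable labels from the chains. Let $x_m\in(-n/2,n/2]$ be congruent to $\theta_m-o_m$ modulo $n$. For $i<j$, telescoping gives
$$\theta_j-o_i\equiv\sum_{i\le m<j}\alpha_m-\sum_{i<m<j}x_m,\qquad 
o_j-\theta_i\equiv\sum_{i\le m<j}\beta_m+\sum_{i<m<j}x_m\pmod n.\tag{9}$$
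So omitting $m$ adds $|x_m|$ to one of the two sums in (7), unless a reduction modulo $n$ takes place. We prevent such reductions by keeping a few marked labels.

Since $x_m$ has the least absolute value in its residue class, (9) gives
$$|x_m|\le\alpha_{m-1}+\alpha_m+\langle\theta_{m+1}-o_{m-1}\rangle\qquad(0<m<N).$$
Applying (7) to the full, the even and the odd chain yields $\sum_{0<m<N}|x_m|\le4\lambda$. Give each label $0<m<N$ the weight
$$\alpha_{m-1}+\alpha_m+\beta_{m-1}+\beta_m+|x_m|.$$
The total weight is at most $8\lambda$.

Scan $m=1,\dots,N-1$, adding up the weights. Whenever the running total reaches $n$, mark the current label and reset the total to zero. Let $U$ be the set of unmarked labels among $1,\dots,N-1$. Every interval contained in $U$ has weight less than $n$, and
$$|U|\ge N-1-\frac{8\lambda}n\ge N-1-\frac{8N}k.$$

Delete from $0,\dots,N$ the labels of $U$ with $x_m<0$. For consecutive members $i<j$ of the resulting chain, the first right-hand side in (9) lies in $(0,n)$, so it equals $\langle\theta_j-o_i\rangle$. Treat the second sum in the same way, deleting instead the labels of $U$ with $x_m>0$. Then (7) gives
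$$\lambda\ge\sum_m\alpha_m+\sum_{m\in U,\ x_m<0}|x_m|,\qquad
\lambda\ge\sum_m\beta_m+\sum_{m\in U,\ x_m>0}|x_m|.$$

The $\theta_m$ are distinct modulo $n$, so $|x_m|$ takes each of the values $\frac12,\frac32,\dots$ at most $2k$ times. Hence
$$\sum_{m\in U}|x_m|\ge\int_0^{|U|}\Bigl(\Bigl\lfloor\frac u{2k}\Bigr\rfloor+\frac12\Bigr)du\ge\frac{|U|^2}{4k}.$$
Adding the two bounds on $\lambda$ and using (8), we get $2\lambda\ge N^2/k+|U|^2/(4k)$. The claim follows from $|U|^2\ge N^2-2N(1+8N/k)$. ∎

Thus the best length with $k$ rotations is $5N^2/(8k)+O(N^2/k^2+N)$. By Propositions 8 and 9, the best length with $k$ arbitrary orders is $\Theta(N^2/k)$. In particular, linear time can be reached if and only if $k=\Omega(N)$.

## 5 Third Case: A Menu of Random Orders

A *menu* consists of $k$ independent, uniformly random orders. Each processor is assigned one of them, with repetitions allowed and with full knowledge of the menu. Let $\Lambda$ be the least length over all assignments. "With high probability" means with probability tending to 1 as $N\to\infty$.

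**Proposition 11.** *Let $k=k(N)\to\infty$ with $\ln k=o(N^{1/4})$. Then $\Lambda\ln k/N^2\to2$ in probability.*

For example, with as many random orders as processors the best utilization is asymptotically $\ln N$. The pipelined permutation reaches $\frac23(N+1)$ with the same number of orders [1].

Put $L=\ln k$ and fix $0<\delta<\frac14$. The proposition follows from the next two lemmas, which share its hypotheses, by letting $\delta$ tend to zero.

**Lemma 12.** *With high probability, $\Lambda\ge(1-o(1))\dfrac{2N^2}{(1+2\delta)L}$.*

**PROOF.** Let $D=\lceil(\frac12+\delta)L\rceil$. For an order $p$ and a label $D\le i\le N-D$, define
$$X_d=\max_{1\le e\le d}p(i+e),\qquad Y_d=\max_{1\le e\le d}\bigl(n+1-p(i-e)\bigr),$$
$$Z(p,i)=\sum_{d=1}^D\Bigl(\ln\frac n{X_d}+\ln\frac n{Y_d}\Bigr).$$
The score $Z$ is large when the successors of $i$ come early in $p$ and its predecessors come late. We first show that, for a random order,
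$$\Pr\bigl(Z(p,i)\ge(1+\delta)L\bigr)=o(1/k).\tag{10}$$

Put $\eta=\delta/4$ and $s=\lceil(1+\delta/2)L/\eta\rceil$. The sequences $\lfloor\eta^{-1}\ln(n/X_d)\rfloor$ and $\lfloor\eta^{-1}\ln(n/Y_d)\rfloor$ are nonnegative and nonincreasing in $d$. For large $k$ we have $D\le L$, so on the event in (10) their combined sum is at least $s$.

By repeatedly lowering a last nonzero entry, we obtain nonincreasing sequences $(u_d)$, $(v_d)$ of nonnegative integers with combined sum exactly $s$ and
$$p(i+d)\le ne^{-\eta u_d},\qquad n+1-p(i-d)\le ne^{-\eta v_d}\qquad(1\le d\le D).$$

An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions [6, Ch. 14]. So there are at most $e^{O(\sqrt s)}=k^{o(1)}$ such pairs of sequences. For a fixed pair, expose the $2D$ positions one at a time. The probability that all the inequalities hold is at most
$$\Bigl(\frac n{n-2D}\Bigr)^{2D}e^{-\eta s}\le(1+o(1))\,k^{-1-\delta/2}.$$
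This proves (10).

Call $i$ *ordinary* if $D\le i\le N-D$ and $Z(p,i)<(1+\delta)L$ for every $p$ in the menu. By (10), a union bound and Markov's inequality, with high probability there are $G=(1-o(1))N$ ordinary labels.

Fix such a menu and any assignment. For $p=p_i$, inequality (1) gives
$$X_d\le B_{i+d}-B_i+1,\qquad Y_d\le E_i-E_{i-d}+1.$$
By (2), the sum of $X_d$ over the ordinary labels is at most $d(\lambda-N)+G\le d\lambda$. The same holds for $Y_d$. Jensen's inequality now gives
$$(1+\delta)L>\frac1G\sum_{i\text{ ordinary}}Z(p_i,i)\ge2\sum_{d=1}^D\ln\frac{nG}{d\lambda}.$$
If $\lambda\le nG/D$, the right-hand side is at least
$$2\ln\frac{D^D}{D!}=(2-o(1))D\ge(1+2\delta-o(1))L,$$
a contradiction. Hence every assignment has $\lambda>nG/D$. ∎

**Lemma 13.** *With high probability, $\Lambda\le(1+o(1))\dfrac{2N^2}{(1-2\delta)L}$.*

**PROOF.** This time let $D=\lfloor(\frac12-\delta)L\rfloor$, and put $z=\lceil n/D\rceil$.

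*The assignment.* Say that $p$ *suits* $i$ if
$$p(i+d)\le dz,\qquad n+1-p(i-d)\le dz$$
for all $d\ge1$, each condition being imposed when the label in it exists. The conditions are automatic for $d>D$. Expose the at most $2D$ relevant positions one at a time. Since $D^3=o(n)$, a random order suits $i$ with probability at least
$$\prod_{d=1}^D\Bigl(\frac dD-\frac{2D}n\Bigr)^2\ge\Bigl(\frac{D!}{D^D}\Bigr)^2\Bigl(1-\frac{2D^2}n\Bigr)^{2D}\ge(1-o(1))e^{-2D}\ge\tfrac12k^{-1+2\delta}.$$

Split the menu in advance into $D$ groups of at least $\lfloor k/D\rfloor$ orders. Processor $i$ takes an order that suits it from group $i\bmod D$. If there is none, it is *unlucky* and takes any order of that group. For large $k$ this happens with probability at most $\exp(-k^\delta)=o(1/D)$. So with high probability $o(N/D)$ processors are unlucky.

*Collisions.* Put $C=\lceil6\sqrt n\rceil$. By the standard first-moment estimate, two independent random orders have a common subsequence of length $C$ with probability at most
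$$\binom nC\frac1{C!}\le\Bigl(\frac{e^2n}{C^2}\Bigr)^C\le e^{-C}.$$
Since $k^2e^{-C}\to0$, with high probability no two members of the menu have one. Assume that this event and the bound on unlucky processors both hold. Put $\Delta=DC$. The hypothesis on $k$ gives $\Delta=o(n/D)$.

*Deadlines.* Set $s_0=0$. Let $s_{i+1}-s_i$ be $n+\Delta$ if $i$ or $i+1$ is unlucky, and $z+\Delta$ otherwise. Then, for all $h<i$,
$$s_i-s_h\ge p_h(i)+\Delta,\qquad s_i-s_h\ge n+1-p_i(h)+\Delta.\tag{11}$$
We prove by induction on $i$ that
$$T(i,j)\le s_i+p_i(j)+\Delta\qquad\text{for all }j\ne i.\tag{12}$$

The induction hypothesis and (11) give $B_i\le s_i$ and
$$E_h\le s_h+n+\Delta<s_i+p_i(h)\qquad(h<i).\tag{13}$$
For $h\le i-D$ we even have $E_h\le s_i$, because $D(z+\Delta)\ge n+\Delta$.

After step $s_i$, therefore, only processors $h$ with $i-D<h<i$ can make $i$ wait for reason (W2). Each of them draws its order from a different group than $i$ does. The addressees at which one such $h$ blocks $i$ are distinct and form a common subsequence of the two orders. So $i$ has fewer than $\Delta$ waits of type (W2) after step $s_i$.

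Let $c(j)$ count those of these waits that occur before $T(i,j)$. We show along the list of $i$ that
$$T(i,j)\le s_i+p_i(j)+c(j).$$
Let $c'$ be the count for the previous addressee, or 0 if there is none. Put $t_0=s_i+p_i(j)+c'$. Before step $t_0$, processor $i$ has entered its sending phase and has served all earlier addressees. By (13), reason (W1) does not apply at $j$ from step $t_0$ on. So every step in $[t_0,T(i,j))$ is a new wait of type (W2), and $T(i,j)-t_0\le c(j)-c'$. This proves (12).

Finally,
$$\Lambda\le s_N+n+\Delta\le N(z+\Delta)+2n\cdot o(N/D)+n+\Delta=(1+o(1))\frac{N^2}D.\qquad∎$$

## 6 Conclusions and Future Work

The number of orders in use determines, up to a constant factor, how fast a member of the family of [1] can be. One order keeps at most four processors busy on average, and a random one keeps asymptotically three. In the ranges of Table 1, $k$ well-chosen rotations keep asymptotically $16k/5$ busy, while $k$ random orders keep only $\ln k$.

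Two questions are left open. For $k$ arbitrary designed orders, with $k\to\infty$ and $k=o(N)$, we have placed the constant in front of $N^2/k$ between $1/2$ and $5/8$ but have not determined it. By Proposition 10, beating $5/8$ would require orders that are not all rotations of one order.

For random menus, the condition $\ln k=o(N^{1/4})$ makes collisions between senders negligible. We do not know how large the menu must be before collisions change the constant 2.
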